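# Local Entropy Determines How Fast a Convex Class of Densities Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Hellinger entropy of a class of densities bounds its minimax risk from above. The matching lower bound, and the same rate under log loss, are classical when Kullback–Leibler (KL) divergence and squared Hellinger distance are comparable on the class. We remove this assumption for convex classes: the Hellinger risk, the entropy rate and the KL risk have the same order whenever one of them decays regularly, for example like $n^{-a}(\log n)^b$ with $a>0$. This follows from inequalities with universal constants that hold for every convex class. Counterexamples show that neither convexity nor regular decay can be dropped.

## 1 Introduction

Suppose a learner is given $n$ iid points from an unknown member of a known class of densities. Can the best achievable error be read off from the geometry of the class?

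Half of the answer goes back to Le Cam [15] and Birgé [4]. Let $D(\epsilon)$ be the local Hellinger entropy of the class. Then the squared Hellinger risk is at most of order $\inf_\epsilon\{\epsilon^2+D(\epsilon)/n\}$. The converse uses Fano's inequality, which measures information by KL divergence. The general lower bounds therefore assume that KL divergence and squared Hellinger distance are comparable, usually by bounding density ratios [4, 21]. The same assumption is used to carry the upper bound over to log loss. Weaker tail conditions cost logarithmic factors [10, 20, 21].

The assumption fails for many standard classes, including histograms, monotone densities, and smooth densities that may vanish. It also fails for Gaussian location mixtures with a large enough sub-Gaussian constant [11]. All of these classes are convex. To our knowledge, it has remained open whether convexity can replace the assumption. The existing entropy characterizations for convex classes use bounded densities [19] or prove the comparison for a particular family [11].

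A small example suggests what to expect. Take all distributions on $K\ge2$ points. Two of them can be arbitrarily close in Hellinger distance and infinitely far apart in KL divergence. Yet the minimax risks are of order $\min\{1,K/n\}$ and $\log(1+K/n)$ respectively, and

$$\log\Big(1+\frac Kn\Big)\asymp\sum_{k\ge0}\min\Big\{1,\frac{K}{2^kn}\Big\}.$$

Up to constants, the KL risk at sample size $n$ is the sum of the Hellinger risks at sizes $n,2n,4n,\dots$

We prove that this sum bounds the KL risk of every convex class, and that the entropy rate always lies between the two risks:

$$R_H(n)\ \lesssim\ R_{\rm ent}(n)\ \lesssim\ R_{KL}(n)\ \lesssim\ \sum_{k\ge0}R_H(2^kn).$$

For the usual rates the sum is dominated by its first term, and all four quantities have the same order.

## 2 Formal Definition of the Three Rates

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\mu$, and let $\mathcal F$ be a nonempty class of probability densities with respect to $\mu$. Integrals are taken against $\mu$, and $\log_+u=\max\{\log u,0\}$. Define

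$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad KL(f\|g)=\int\ell(f,g),\qquad \ell(a,b)=a\log\frac ab-a+b.$$

Here $\ell(0,b)=b$, and $\ell(a,0)=\infty$ for $a>0$. The function $\ell$ is nonnegative and lower semicontinuous. Both $h^2$ and $KL$ are jointly convex, and $h^2\le KL$. Distances and diameters refer to $h$.

A learner maps $n$ iid points to a density $q$, which need not belong to $\mathcal F$. The minimax risks are

$$R_H(n)=\inf_q\sup_{f\in\mathcal F}\mathbf E_f\,h^2(f,q),\qquad R_{KL}(n)=\inf_q\sup_{f\in\mathcal F}\mathbf E_f\,KL(f\|q).$$

Both are nonincreasing in $n$. The second is the minimax excess log loss.

**Definition 1 (Entropy rate).** For $g\in\mathcal F$ let $B(g,\delta)=\{f\in\mathcal F:h(f,g)\le\delta\}$. Let $M(\delta)$ be the supremum of the sizes of sets that lie in some $B(g,\delta)$ and have pairwise distances greater than $\delta/2$. The local entropy and the entropy rate are

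$$D(\epsilon)=\sup_{\delta\ge\epsilon}\log M(\delta),\qquad R_{\rm ent}(n)=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{D(\epsilon)}n\Big\}.$$

**Definition 2 (Regular rate).** A positive sequence $\varphi$ is regular if there is a constant $A$ such that $\sum_{k\ge0}\varphi(2^kn)\le A\varphi(n)$ for all large $n$.

Every rate $n^{-a}(\log n)^b(\log\log n)^c$ with $a>0$ is regular. We use the following classical upper bound.

**Theorem 1 (Le Cam [15], Birgé [4]; see [17, Chapter 32]).** *There is a universal constant $C$ such that $R_H(n)\le C\,R_{\rm ent}(n)$ for every class $\mathcal F$ and every $n\ge1$.*

This leaves two questions for a convex class. (1) Can the Hellinger rate be achieved under log loss? (2) Can a learner do better than the entropy rate? Sections 3 and 4 prove one inequality for each question, and Section 5 combines them. Section 6 computes the rates for two kinds of classes.

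Throughout, a *prior* is a finitely supported distribution on $\mathcal F$. Given a prior, draw $f$ from it and draw $X_1,X_2,\dots$ iid from $f$. We write

$$p_t=\mathbf E[f\mid X_1,\dots,X_t]$$

for the posterior mean density. In particular, $p_0$ is the prior mean.

## 3 Analysis of the KL Risk

KL divergence is much larger than squared Hellinger distance only where the target is much larger than the prediction. Suppose that after $n$ observations, mass $\eta$ of the target still lies in spikes that are more than $L$ times higher than predicted. Now average $L$ independent such targets. The average belongs to $\mathcal F$, and its spikes still stand out and have total mass about $\eta$. A sample of size $Ln$ from the average contains only about $n$ points from each component, which is too few to locate the spikes. This suggests $\eta\lesssim R_H(Ln)$. Summing over $L=2^k$ leads to our first result.

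**Theorem 2.** *If $\mathcal F$ is convex, then for every $n\ge1$,*

$$R_{KL}(2n)\le125\sum_{k\ge0}R_H(2^kn).$$

We start with three standard tools.

**Lemma 3.** *Let $f$ be drawn from a prior, let $\mathcal T$ be a $\sigma$-field, and let $p=\mathbf E[f\mid\mathcal T]$. Every $\mathcal T$-measurable density $q$ satisfies*

$$\mathbf E\,KL(f\|p)\le\mathbf E\,KL(f\|q),\qquad \mathbf E\,h^2(f,p)\le4\,\mathbf E\,h^2(f,q).$$

*Proof.* The first claim follows from the identity $\mathbf E\,KL(f\|q)=\mathbf E\,KL(f\|p)+\mathbf E\,KL(p\|q)$. For the second, $h^2(f,p)\le2h^2(f,q)+2h^2(p,q)$, and convexity gives $h^2(p,q)\le\mathbf E[h^2(f,q)\mid\mathcal T]$. ∎

**Lemma 4.** *Let $n\ge0$. If $\mathbf E\,KL(f\|p_n)\le b$ for every prior, then $R_{KL}(n)\le b$.*

This is a minimax theorem of the kind proved by Haussler [9]. The supplemental material contains a proof.

**Lemma 5.** *For $a,b\ge0$ and $\Lambda\ge e$,*

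$$\ell(a,b)\le9(\log\Lambda)(\sqrt a-\sqrt b)^2+a\log_+\frac a{\Lambda b},$$

*where the last term is zero if $a=0$.*

*Proof.* The case $ab=0$ is immediate, so by homogeneity take $b=1$. If $a\le4$, then $\log a\le a-1$ gives $\ell(a,1)\le(a-1)^2\le9(\sqrt a-1)^2$. If $a\ge4$, then $\ell(a,1)\le a\log\Lambda+a\log_+(a/\Lambda)$ and $a\le4(\sqrt a-1)^2$. ∎

The next lemma is the main step. It makes the averaging argument precise for both losses.

**Lemma 6.** *Let $\mathcal F$ be convex. Let $t\ge0$ and $L,m\ge1$ be integers with $2m\le L(t+1)$. For every prior,*

$$\mathbf E\int\Big(\sqrt f-\sqrt{p_t+Lp_0}\Big)_+^2\le8R_H(m),\tag{1}$$

$$\mathbf E\int f\log_+\frac{f}{e\,(p_t+Lp_0)}\le2R_{KL}(m).\tag{2}$$

*Proof.* Draw $f^1,\dots,f^L$ independently from the prior, and give each $f^i$ its own infinite stream of iid points. Independently, draw labels $J=(J_1,\dots,J_m)$ uniformly from $\{1,\dots,L\}^m$. Let $Y_j$ be the next unused point of stream $J_j$. Given $f^1,\dots,f^L$, the points $Y_1,\dots,Y_m$ are iid from

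$$\bar f=\frac1L\sum_if^i\in\mathcal F.$$

Let $N_i$ be the number of labels equal to $i$. Let $\mathcal T$ be generated by $J$ and the first $\max\{N_i,t\}$ points of each stream $i$. Put

$$p^i=\mathbf E[f^i\mid\mathcal T],\qquad \bar p=\frac1L\sum_ip^i=\mathbf E[\bar f\mid\mathcal T].$$

The output of any learner run on $Y_1,\dots,Y_m$ is $\mathcal T$-measurable. Lemma 3 therefore gives

$$\mathbf E\,h^2(\bar f,\bar p)\le4R_H(m),\qquad \mathbf E\,KL(\bar f\|\bar p)\le R_{KL}(m).\tag{3}$$

The density $p^i$ is the posterior mean computed from the first $\max\{N_i,t\}$ points of stream $i$ alone. Thus, given $J$, the pairs $(f^i,p^i)$ are independent and $\mathbf E[p^i\mid J]=p_0$. For every value of $J$ with $N_1\le t$, the pair $(f^1,p^1)$ has the law of $(f,p_t)$. By Markov's inequality,

$$\mathbf P[N_1\le t]\ge1-\frac m{L(t+1)}\ge\frac12.$$

Let $\psi:[0,\infty)\to[0,\infty]$ be convex and nonincreasing. Define $\Phi(a,b)=a\psi(b/a)$ for $a>0$, and $\Phi(0,b)=0$. Then $\Phi$ is convex and nonincreasing in $b$. Since $\sum_jf^j\ge f^i$, we have pointwise

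$$\Phi(\bar f,\bar p)=\frac1L\sum_if^i\,\psi\Big(\frac{\sum_jp^j}{\sum_jf^j}\Big)\ge\frac1L\sum_i\Phi\Big(f^i,\sum_jp^j\Big).$$

Use symmetry in $i$, and then Jensen's inequality conditional on $(J,f^1,p^1)$:

$$\begin{aligned}
\mathbf E\int\Phi(\bar f,\bar p)&\ge\mathbf E\int\Phi\Big(f^1,\sum_jp^j\Big)\\
&\ge\mathbf E\int\Phi\big(f^1,p^1+(L-1)p_0\big)\\
&\ge\frac12\,\mathbf E\int\Phi(f,p_t+Lp_0).
\end{aligned}\tag{4}$$

The last step restricts to the event $N_1\le t$ and uses monotonicity in $b$.

For $\psi(u)=(1-\sqrt u)_+^2$ we have $\Phi(a,b)=(\sqrt a-\sqrt b)_+^2\le(\sqrt a-\sqrt b)^2$, so (3) and (4) give (1). For $\psi(u)=\log_+(1/(eu))$ we have $\Phi(a,b)=(a\log(a/b)-a)_+\le\ell(a,b)$, so they give (2). ∎

Lemma 6 compares the target with both a posterior mean and a prior mean. To make both accurate, we use the posterior after $n$ points as the prior.

***Proof of Theorem 2.*** Fix a prior and let $q=(p_n+p_{2n})/2$. By convexity and Lemma 3,

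$$\mathbf E\,h^2(f,q)\le4R_H(n).\tag{5}$$

Condition on $X_1,\dots,X_n$, and apply (1) to the resulting posterior with $t=n$, $L=2^{k+1}$ and $m=2^kn$. The two means in (1) become $p_{2n}$ and $p_n$. Averaging over $X_1,\dots,X_n$ gives

$$\mathbf E\int\Big(\sqrt f-\sqrt{p_{2n}+2^{k+1}p_n}\Big)_+^2\le8R_H(2^kn).$$

Since $p_{2n}+2^{k+1}p_n\le2^{k+2}q$, the integrand is at least $f/4$ wherever $f>2^{k+4}q$. Hence

$$\mathbf E\int f\,\mathbf 1[f>2^{k+4}q]\le32R_H(2^kn).\tag{6}$$

Note that $\log_+(u/16)\le(\log2)\sum_{k\ge0}\mathbf 1[u>2^{k+4}]$. Combining Lemma 3, Lemma 5 with $\Lambda=16$, (5) and (6),

$$\begin{aligned}
\mathbf E\,KL(f\|p_{2n})\le\mathbf E\,KL(f\|q)&\le36(\log16)R_H(n)+32(\log2)\sum_{k\ge0}R_H(2^kn)\\
&\le125\sum_{k\ge0}R_H(2^kn).
\end{aligned}$$

The prior was arbitrary, so Lemma 4 completes the proof. ∎

## 4 Analysis of the Local Entropy

Our second result is a lower bound that needs no condition on density ratios or on the decay of the risk.

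**Theorem 7.** *There is a universal constant $C$ such that $R_{\rm ent}(n)\le C\,R_{KL}(n)$ for every convex $\mathcal F$ and every $n\ge1$.*

The usual Fano argument bounds the mutual information by $n$ times a KL diameter, which may be infinite here. We first show that the Hellinger diameter can be used instead, at the price of one additive term.

**Lemma 8.** *Let $\mathcal F$ be convex. If the support of a prior has diameter at most $\Delta$, then*

$$I(f;X_1,\dots,X_n)\le35n\Delta^2+2nR_{KL}(n).$$

*Proof.* Fix $0\le t<n$. Let $q=(p_t+p_0)/2$ and $L=\lceil2n/(t+1)\rceil\le3n/(t+1)$. The density $q$ lies in the convex hull of the support, so $h^2(f,q)\le\Delta^2$. Also $p_t+Lp_0\le2Lq$. Apply Lemma 3, Lemma 5 with $\Lambda=2eL$, and (2) with $m=n$:

$$\mathbf E\,KL(f\|p_t)\le\mathbf E\,KL(f\|q)\le9\Delta^2\log\frac{6en}{t+1}+2R_{KL}(n).\tag{7}$$

By the chain rule, the mutual information equals $\sum_{t<n}\mathbf E\,KL(f\|p_t)$. The claim follows because $\sum_{t<n}\log\frac n{t+1}=\log\frac{n^n}{n!}\le n$ and $9(\log(6e)+1)<35$. ∎

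Lemma 8 will control packings at the scale of the risk, while $D$ involves all larger scales too. For a convex set in a normed space, one passes between scales by shrinking a packing toward its center [19]. Hellinger distance is not homogeneous under this shrinking, so we need another argument.

**Lemma 9.** *Let $\mathcal F$ be convex, $\epsilon>0$ and $\gamma\ge0$. Suppose every subset of $\mathcal F$ of diameter at most $3\epsilon$ can be partitioned into at most $e^\gamma$ parts of diameter at most $\epsilon$. Then $D(2^{16}\epsilon)\le72\gamma$.*

*Proof.* Let $\delta=2^x\epsilon$ with $x\ge16$. Let $f_1,\dots,f_M\in B=B(g,\delta)$ have pairwise distances greater than $\delta/2$. The set $B$ is convex because $h^2$ is convex. We compare a packing and a partition of $B$ in an auxiliary seminorm.

*Step 1: the seminorm.* For integrable $v$ define

$$\|v\|_*=\frac1\delta\sup\Big\{\int\zeta v:\ |\zeta|\le1,\ \int\zeta^2g\le\delta^2\Big\}.$$

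We claim that all $f,f'\in B$ satisfy

$$\frac{h^2(f,f')}{2\delta}\le\|f-f'\|_*\le4h(f,f').\tag{8}$$

An admissible $\zeta$ has $\|\zeta\sqrt f\|_2\le\|\zeta\sqrt g\|_2+h(f,g)\le2\delta$, and likewise for $f'$. By Cauchy–Schwarz,

$$\int\zeta(f-f')\le\|\zeta(\sqrt f+\sqrt{f'})\|_2\,h(f,f')\le4\delta\,h(f,f').$$

For the lower bound, let $\zeta_0=(\sqrt f-\sqrt{f'})/(\sqrt f+\sqrt{f'})$, with $0/0=0$. Then $|\zeta_0|\le1$, $\int\zeta_0(f-f')=h^2(f,f')$, and

$$\|\zeta_0\sqrt g\|_2\le\Big\|\zeta_0\frac{\sqrt f+\sqrt{f'}}2\Big\|_2+\delta=\frac{h(f,f')}2+\delta\le2\delta.$$

Thus $\zeta_0/2$ is admissible, which proves (8). In particular, $\delta/8\le\|f_i-f_j\|_*\le8\delta$ for $i\ne j$.

*Step 2: a large packing.* Let $r=\lfloor x/8\rfloor-1$, so that $r\ge x/24$ and $8r\le x-8$. For each word $w\in\{1,\dots,M\}^r$ define

$$f_w=g+\sum_{j=1}^r2^{-8j}(f_{w_j}-g).$$

This is a convex combination of members of $B$, so $f_w\in B$. If $w$ and $w'$ first differ at position $j$, then

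$$\|f_w-f_{w'}\|_*\ge2^{-8j}\Big(\frac\delta8-\frac{8\delta}{255}\Big)\ge\frac{2^{-8r}\delta}{16}\ge16\epsilon.\tag{9}$$

*Step 3: a small partition.* Let $T_\theta f=(1-\theta)g+\theta f$, which maps $B$ into $B$ for $\theta\in[0,1]$. For $\theta\le1/4$ we have $T_{2\theta}f\ge\frac23T_\theta f$ pointwise. The identity $|\sqrt a-\sqrt b|=|a-b|/(\sqrt a+\sqrt b)$ then gives

$$h(T_{2\theta}f,T_{2\theta}f')\le2\sqrt{3/2}\;h(T_\theta f,T_\theta f')\le3h(T_\theta f,T_\theta f').\tag{10}$$

Call a partition of $B$ *good at $\theta$* if the image of each part under $T_\theta$ has diameter at most $\epsilon$. Joint convexity gives $h^2(T_\theta f,T_\theta f')\le4\theta\delta^2$ on $B$. So the partition with one part is good at $2^{-s}$, where $s=\lceil2x+2\rceil$.

Suppose a partition is good at $\theta\le1/4$. By (10) and the hypothesis, we can split each part into at most $e^\gamma$ pieces so that the result is good at $2\theta$. After $s-1\le3x$ such steps, we have a partition with at most $e^{3x\gamma}$ parts that is good at $1/2$. By (8), any $f,f'$ in the same part satisfy

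$$\|f-f'\|_*=2\|T_{1/2}f-T_{1/2}f'\|_*\le8\epsilon.$$

By (9), the densities $f_w$ lie in distinct parts. Therefore $r\log M\le3x\gamma$, which gives $\log M\le72\gamma$. ∎

***Proof of Theorem 7.*** We may assume $R_{KL}(n)<\infty$. Take any $\rho>R_{KL}(n)$ and put $\epsilon=16\sqrt\rho$. Since $h^2\le KL$, some learner has squared Hellinger risk at most $\rho$.

Let $W\subset\mathcal F$ be a finite set with $|W|\ge2$ and pairwise distances in $(\epsilon/2,3\epsilon]$. Give it the uniform prior. Rounding the learner's output to the nearest member of $W$ recovers $f$ except with probability at most $\rho/(\epsilon/4)^2=1/16$. The binary entropy of $1/16$ is less than $0.24$, so Fano's inequality gives

$$I(f;X_1,\dots,X_n)\ge\tfrac{15}{16}\log|W|-0.24\ge\tfrac12\log|W|.$$

By Lemma 8 with $\Delta=3\epsilon$,

$$\log|W|\le630n\epsilon^2+4n\rho\le\gamma:=631n\epsilon^2.$$

Now take any subset of $\mathcal F$ of diameter at most $3\epsilon$. A maximal set in it with pairwise distances greater than $\epsilon/2$ has at most $e^\gamma$ members. Assigning each point to a member within distance $\epsilon/2$ gives the partition that Lemma 9 requires. Thus

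$$R_{\rm ent}(n)\le2^{32}\epsilon^2+\frac{72\gamma}n\le2^{41}\rho.$$

Let $\rho$ decrease to $R_{KL}(n)$. ∎

## 5 A Characterization of the Minimax Rate

**Theorem 10.** *There are universal constants $C_1,C_2,C_3$ such that for every convex $\mathcal F$ and every $n\ge2$,*

$$R_H(n)\le C_1R_{\rm ent}(n)\le C_2R_{KL}(n)\le C_3\sum_{k\ge0}R_H(2^kn).\tag{11}$$

*Moreover, let $\varphi$ be regular. If one of $R_H$, $R_{\rm ent}$, $R_{KL}$ is $O(\varphi)$, then all three are. If one of them is $\Theta(\varphi)$, then all three are.*

*Proof.* The first two inequalities are Theorems 1 and 7. For the third, let $S(n)$ denote the sum in (11), and let $n'=\lfloor n/2\rfloor\ge n/3$. Since $4n'\ge n$, Theorem 2 gives

$$R_{KL}(n)\le125\,S(n')\le250\,R_H(n')+125\,S(n).$$

Definition 1 implies $R_{\rm ent}(n')\le6R_{\rm ent}(2n)$. Theorems 1, 7 and 2 then give

$$R_H(n')\lesssim R_{\rm ent}(2n)\lesssim R_{KL}(2n)\lesssim S(n)$$

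with universal constants. This proves (11).

If one of the three rates is $O(\varphi)$, then $R_H=O(\varphi)$. Regularity gives $S=O(\varphi)$, so all three are $O(\varphi)$.

If one of them is $\Theta(\varphi)$, then for large $n$ we have both $R_H(n)\le C\varphi(n)$ and $S(n)\ge c\varphi(n)$, for some constants $c,C>0$. Let $\sigma_j=\sum_{k\ge j}\varphi(2^kn)$. Regularity says $\sigma_j\le A(\sigma_j-\sigma_{j+1})$, so $\sigma_j\le A(1-1/A)^j\varphi(n)$. Hence

$$c\varphi(n)\le S(n)\le jR_H(n)+CA(1-1/A)^j\varphi(n).$$

Choose a constant $j$ for which the last term is at most $c\varphi(n)/2$. Then $R_H=\Omega(\varphi)$, and (11) gives the same for the other two rates. ∎

The hypothesis can be checked from the entropy alone. Suppose $\mathcal F$ has more than one member, $D$ is finite, and $D(\epsilon/2)\le A'D(\epsilon)$ for an integer $A'$ and all small $\epsilon$. Halving $\epsilon$ in Definition 1 gives $R_{\rm ent}(4A'n)\le R_{\rm ent}(n)/4$ for large $n$. So $R_{\rm ent}$ is regular, and both minimax risks have its order.

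There is also a consequence for agnostic learning. For an arbitrary target $p$, Birgé's estimator has squared Hellinger risk of order $\inf_{f\in\mathcal F}h^2(p,f)+R_{\rm ent}(n)$ [5]. So any regular Hellinger rate achievable for a convex class in the realizable setting is also achievable in this agnostic sense.

## 6 Applications

### 6.1 Classes of Polynomial Entropy

Let $N(\epsilon)$ be the least number of balls $B(g,\epsilon)$ that cover $\mathcal F$. Let $\mathrm{Reg}(n)=\inf_Q\sup_{f\in\mathcal F}KL(f^{\otimes n}\|Q)$ be the minimax expected regret of sequential prediction under log loss.

**Corollary 11.** *If $\mathcal F$ is convex and $\log N(\epsilon)=\Theta(\epsilon^{-\alpha})$ for some $\alpha>0$, then*

$$R_H(n)\asymp R_{KL}(n)\asymp n^{-2/(2+\alpha)},\qquad \mathrm{Reg}(n)\asymp n^{\alpha/(2+\alpha)}.$$

*Proof.* Since $M(\delta)\le N(\delta/4)$, we have $D(\epsilon)=O(\epsilon^{-\alpha})$. A maximal packing is a cover, so $\log N(\epsilon)\le\log N(2^j\epsilon)+jD(\epsilon)$. A large constant $j$ gives $D(\epsilon)=\Omega(\epsilon^{-\alpha})$. Thus $R_{\rm ent}(n)\asymp n^{-2/(2+\alpha)}$, and Theorem 10 applies.

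Online-to-batch averaging [21] and the chain rule give

$$nR_{KL}(n-1)\le\mathrm{Reg}(n)\le\sum_{t<n}R_{KL}(t).$$

The initial terms of the sum are finite by Lemma 4 and (7), applied with $\Delta^2=2$ and a fixed large $n$. The regret bound follows. ∎

The corollary assumes no envelope, moment bound or lower bound on the densities.

### 6.2 Gaussian Location Mixtures

Fix $d$ and $\Gamma$. Let $\mathcal G$ consist of the densities of $U+Z$ on $\mathbb R^d$, where $Z\sim\mathcal N(0,I)$ is independent of $U$ and $\mathbf P[|U|>s]\le\Gamma e^{-s^2/\Gamma}$ for all $s>0$. This class is convex.

Kim and Guntuboyina [13] proved that $R_H(n)=\Omega((\log n)^d/n)$ when $\Gamma$ is large enough in terms of $d$. The known bound for maximum likelihood is $O((\log n)^{d+1}/n)$ [18]. For large $\Gamma$, the divergences $KL$ and $h^2$ are not comparable on $\mathcal G$ [11].

**Corollary 12.** *For $\mathcal G$ we have $R_{KL}(n)=O((\log n)^d/n)$. If $\Gamma$ is large enough in terms of $d$, then $R_H(n)\asymp R_{KL}(n)\asymp(\log n)^d/n$.*

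*Proof.* Constants may depend on $d$ and $\Gamma$. By Theorem 10 and the lower bound of [13], it suffices to show $D(\epsilon)=O(\log^d(1/\epsilon))$ for $\epsilon\le1/2$.

Let $a^2=C\log(1/\epsilon)$ for a large constant $C$, and let $k=\lceil e^4a^2\rceil$. By Fourier inversion, the $k$-th derivative of $f\in\mathcal G$ in any unit direction is bounded by $\mathbf E|Z_1|^k\le k^{k/2}$. Let $P$ be the Taylor polynomial of $f$ at the origin of degree $k-1$. On $\{|y|\le a\}$,

$$|f-P|\le\frac{k^{k/2}a^k}{k!}\le\Big(\frac{ea}{\sqrt k}\Big)^k\le e^{-k}.$$

So $(P+e^{-k})\mathbf 1[|y|\le a]$ is nonnegative, and its $L_1$ distance from $f$ is at most $2e^{-k}(2a)^d+\mathbf P[|U+Z|>a]$. Normalizing it to a density $\tilde f$ at most doubles this distance. Since $h^2$ is at most the $L_1$ distance, a large $C$ gives $h(f,\tilde f)\le\epsilon/8$. All the densities $\tilde f$ lie in one linear space $V$ of dimension at most $k^d$.

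Let $\delta\ge\epsilon$, and let $f_1,\dots,f_M\in B(g,\delta)$ have pairwise distances greater than $\delta/2$. Let $\tilde B$ be the set of densities in $V$ within distance $5\delta/4$ of $\tilde g$. It is bounded and convex. It contains the $\tilde f_i$, whose pairwise distances exceed $\delta/4$.

Put $\theta=1/400$. By convexity of $h^2$, the set $(1-\theta)\tilde f_i+\theta\tilde B\subset\tilde B$ lies within distance $\sqrt\theta\cdot5\delta/2=\delta/8$ of $\tilde f_i$. These $M$ sets are therefore disjoint. Comparing volumes in the affine hull of $\tilde B$ gives $\log M\le k^d\log400$. ∎

## 7 Related Work

Three lines of research are closest to ours.

The first relates minimax risk to metric entropy. Le Cam [15] and Birgé [4] developed the local theory. Haussler and Opper [10] and Yang and Barron [21] connected entropy with mutual information and log loss, and our use of posterior means and the chain rule follows them. Lemma 5 is a form of the familiar truncation inequalities between the two divergences [4, 20]. Bilodeau, Foster and Roy [3] obtain entropy bounds for conditional densities that match up to logarithmic factors. In these works, large likelihood ratios are handled by assumption or by smoothing. Lemma 6 instead bounds them through the risk at larger sample sizes.

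The second line studies convex classes. Shrotriya and Neykov [19] show that local entropy gives the exact squared $L_2$ rate for convex classes of bounded densities. Their result transfers to our losses when the densities are also bounded away from zero. Jia, Polyanskiy and Wu [11] prove $KL\asymp h^2$ for Gaussian mixtures with compact support or a small sub-Gaussian constant, and deduce $R_H\asymp R_{KL}\asymp R_{\rm ent}$ for those classes. These results need no regularity of the rate, while Example 2 below shows that general convex classes do. Jung and Gao [12] treat compactly supported Gaussian mixtures in total variation, up to an exponent $1-o(1)$.

Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [7] obtain worst-case optimal KL bounds for mixtures from a finite dictionary, without bounded ratios. They also bound the local Hellinger entropy of such mixtures linearly in the dictionary size. The last step of Corollary 12 is a bound of that type. Theorem 10 concerns the rate of each individual convex class, including infinite-dimensional ones.

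The third line asks for a complexity measure that characterizes distribution learning in general [8]. Sample compression [1], $\rho$-estimation [2] and minimum-distance estimation [6] give upper bounds for classes whose entropy may be infinite. Lechner and Ben-David [16] rule out broad families of dimension-like characterizations in total variation. Our result is a positive, scale-sensitive answer for convex classes under Hellinger and log loss.

## 8 Discussion and Conclusion

We showed that local entropy determines the Hellinger and KL rates of a convex class whenever one of the three rates decays regularly. Three examples mark the limits of this statement.

**Example 1 (Convexity is needed).** On $\{0,1,2,\dots\}$, take all distributions supported on $\{0,i\}$ for some $i\ge1$. This class is star-shaped about the point mass at $0$. The empirical distribution gives $R_H(n)\le1/n$. The point masses give $M(\sqrt2)=\infty$, so $R_{\rm ent}(n)\ge2$. Also $R_{KL}(n)=\infty$: after an all-zero sample, the prediction must give arbitrarily small mass to some $i$. So Theorem 2 fails. For the subclass of point masses, $R_{KL}(n)=0$ and $R_{\rm ent}(n)\ge2$, so Theorem 7 fails too.

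**Example 2 (The first inequality in (11) cannot be reversed).** Fix $n\ge4$, $K=2^n$ and $\eta=n^{-1/2}$. For a probability vector $w\in\mathbb R^K$, define $f_w$ as follows. With probability $\eta$, output a label drawn from $w$. Otherwise, output $z\in\{-1,1\}^K$ with density $1+\langle w,z\rangle/2$ relative to the uniform distribution. These distributions form a convex class.

**Proposition 13.** *This class has $R_H(n)\le3/\sqrt n$ and $R_{\rm ent}(n)\ge1/16$.*

*Proof.* Let $N$ be the number of observed labels, and let $\hat w$ be their empirical distribution, chosen arbitrarily if $N=0$. The conditional density of $z$ is at least $1/2$, so

$$h^2(f_w,f_{\hat w})\le2\eta+\tfrac18\|w-\hat w\|_2^2.$$

Moreover, $\mathbf E\|w-\hat w\|_2^2\le\mathbf E\frac2{N+1}\le\frac2{n\eta}$. This proves the first claim.

The $K$ vertices of the class are at a common distance $\delta$ from each other, where

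$$\delta^2\ge\frac{1-\eta}2\Big(\sqrt{3/2}-\sqrt{1/2}\Big)^2\ge\frac1{16}.$$

Hence $D(\epsilon)\ge n\log2$ for $\epsilon\le\delta$, which proves the second claim. ∎

**Example 3 (The sum in (11) is attained).** Take all distributions on $K\ge4n$ points. The empirical distribution gives $R_H(m)\le\min\{2,K/m\}$, so the sum in (11) is $O(\log(K/n))$. Now let $f$ be uniform on a random set of $2n$ points. The posterior mean $p_n$ is exact on observed points and at most $1/(K-n)$ elsewhere. At least $n$ support points are unobserved, so

$$R_{KL}(n)\ge\frac12\log\frac{K-n}{2n}.$$

Thus the last inequality in (11) is tight up to a constant here. Since $R_{\rm ent}(n)\le8$ for every class, the middle inequality cannot be reversed either.

Several questions remain open. We do not know a geometric quantity that matches the Hellinger risk of every convex class at every sample size. By Example 2, it would have to account for rare observations that are very informative. Our arguments also do not give a characterization in total variation. Finally, the learner in Theorem 2 comes from a minimax argument, and an efficient conversion from a Hellinger learner to a log loss learner would be useful.

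## References

[1] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

[2] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[3] B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 2023.

[4] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1983.

[5] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2006.

[6] S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

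[7] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. Preprint, 2026.

[8] I. Diakonikolas. Learning structured distributions. In *Handbook of Big Data*, 2016.

[9] D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 1997.

[10] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 1997.

[11] Z. Jia, Y. Polyanskiy, and Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*, 2023.

[12] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.

[13] A. K. H. Kim and A. Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, 2022.

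[14] J. Komlós. A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1967.

[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

[16] T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, 2024.

[17] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[18] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 2020.

[19] S. Shrotriya and M. Neykov. Revisiting Le Cam's equation: exact minimax rates over convex density classes. Preprint, 2022.

[20] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

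[21] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## Supplemental Material

**Lemma 4 (restated).** *Let $n\ge0$. If $\mathbf E\,KL(f\|p_n)\le b$ for every prior, then $R_{KL}(n)\le b$.*

*Proof.* Assume $b<\infty$. Replacing $\mu$ by an equivalent measure, we may assume that $\mu$ is a probability measure. Since $L_1(\mu)$ is separable, there is a sequence $f_1,f_2,\dots\in\mathcal F$ that is $L_1$-dense in $\mathcal F$.

We first find, for each $j$, a learner $q_j$ with KL risk at most $b+1/j$ on each of $f_1,\dots,f_j$. Let $\mathcal V\subset\mathbb R^j$ be the set of vectors that dominate, coordinatewise, the risk vector of some learner. This set is convex because $KL$ is convex. It is nonempty because the constant learner $u=\frac1j\sum_{i\le j}f_i$ has finite risks.

Suppose $\mathcal V$ misses the open set $\{v:\max_iv_i<b+1/j\}$. A separating hyperplane gives a probability vector $\pi$ such that $\sum_i\pi_iv_i\ge b+1/j$ on $\mathcal V$. Let $p_n$ be the posterior mean for $\pi$, set equal to $u$ on samples of zero marginal density. For $0<\theta<1$, the learner $(1-\theta)p_n+\theta u$ has finite risks on $f_1,\dots,f_j$. Its Bayes risk is at most $b-\log(1-\theta)$, which is a contradiction for small $\theta$. So $q_j$ exists.

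View each $q_j$ as a nonnegative function on $\mathcal X^n\times\mathcal X$. It has norm one in $L_1(\mu^{n+1})$. Komlós's theorem [14] states that an $L_1$-bounded sequence on a probability space has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Let $q\ge0$ be such a limit. Deleting finitely many terms of the subsequence does not change it. For a fixed $i$, delete the terms $q_j$ with $j<i$. Convexity of $\ell$, its lower semicontinuity and Fatou's lemma then give

$$\mathbf E_f\int\ell(f,q)\le b\tag{12}$$

for $f=f_i$.

Every $f\in\mathcal F$ is an almost everywhere limit of members of the dense sequence. Applying Fatou's lemma to $f(x_1)\cdots f(x_n)\,\ell\big(f(y),q(x_1,\dots,x_n,y)\big)$ along such a sequence extends (12) to all of $\mathcal F$.

Finally, let $Z=\int q$, a function of the sample. By (12), $0<Z<\infty$ almost surely under every $f\in\mathcal F$. The learner outputs $q/Z$ on this event, and a fixed density otherwise. Since

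$$KL(f\|q/Z)=\int\ell(f,q)+1-Z+\log Z\le\int\ell(f,q),$$

its risk is at most $b$ on all of $\mathcal F$. ∎
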